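\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{A\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}{\mathrm{I}}

\title{On the Exact Stability of High-Dimensional Random Matrix Products
with Markovian Noise:\\ Linear Stochastic Approximation and TD Learning
beyond the Hurwitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the exponential stability of the random matrix products of
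linear stochastic approximation (LSA) at step sizes $\alpha$ of order $1/d$,
where the number $d$ of parameters is large. The updates have bounded rank and
are driven by a contractive, possibly nonlinear, autoregression on an unbounded
state space. At this scale the Hurwitz condition on the mean matrix is neither
necessary nor sufficient. Away from critical step sizes, stability holds if and
only if a transfer function has no zero in the unit disc and a corrected
Lyapunov equation has a positive solution. Both conditions involve only
second-order statistics of the features. We also find the deterministic limit
of the quadratic statistics of the product and of the LSA iterates, uniformly in
time, with error $\sqrt\alpha$ up to logarithms in every $L^p$. This determines
the bias of LSA to all orders in $\alpha d$. The results apply to untruncated
TD($\lambda$). For TD(0) with autoregressive features we compute the stability
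threshold, the bias and the variance in closed form. The threshold along a
trajectory can exceed the threshold under independent sampling by an arbitrarily
large factor.
\end{abstract}

\section{Introduction}

We study the linear stochastic approximation (LSA) scheme
\begin{equation}\label{eq:lsa}
\theta_n=\theta_{n-1}+\alpha\,a(Z_n)\{y(Z_n)-b(Z_n)^\top\theta_{n-1}\},
\qquad n\ge1 .
\end{equation}
Here $\theta_n\in\R^d$, $\alpha>0$ is the step size and $(Z_n)$ is a stationary
Markov chain. The functions $a,b$ take values in $\R^{d\times r}$, and $y$ takes
values in $\R^r$. Least mean squares (LMS), instrumental variable methods and
temporal difference (TD) learning all have this form with $r=1$. We write
$a_n=a(Z_n)$, and likewise $b_n$ and $y_n$. Errors in \eqref{eq:lsa} are
propagated by the product
\[
\Gamma_{1:n}=(\I-\alpha a_nb_n^\top)\cdots(\I-\alpha a_1b_1^\top),
\]
and finite-time analyses rest on an exponential stability bound
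\begin{equation}\label{eq:stab}
\E^{1/p}\big[|\Gamma_{1:n}w|^p\big]\le C e^{-cn\alpha}|w|,
\qquad n\ge0,\ w\in\R^d .
\end{equation}

Bounds of this type originate in adaptive filtering \cite{GL,PV}. Durmus,
Moulines, Naumov, Samsonov and Wai \cite{DMNSW} proved one for unbounded,
non-symmetric matrices driven by a chain with a super-Lyapunov drift, their
examples being linear and nonlinear autoregressions. Related moment bounds appear
in \cite{SY,BCDKM,LM,HM,MPWB,STNM}. In the linear case these works assume that
$-A$ is Hurwitz, where $A=\E[a_0b_0^\top]$. They take $\alpha$ small enough for
$\Gamma_{1:n}$ to inherit the stability of $(\I-\alpha A)^n$.

This approach gives sufficient conditions, and it does not locate the step size
at which stability is lost. With $d$ features of unit size, the natural scale is
$\alpha=\mu/d$ with $\mu$ of order one. Each factor of $\Gamma_{1:n}$ is then at
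distance of order one from the identity, and consecutive factors are strongly
dependent. We ask for which $\mu$ the bound \eqref{eq:stab} holds, and what the
algorithm converges to when it does.

The answer comes from a feedback loop. The quantity $b_n^\top\theta_{n-1}$
contains the update made $j$ steps earlier with weight $\alpha b_n^\top a_{n-j}$.
For independent data this weight vanishes as $d\to\infty$. For Markovian data it
concentrates around a value that is in general nonzero. The algorithm therefore
behaves as if $b_n$ and $y_n$ had been passed through a linear filter, and this
changes its mean matrix.

\paragraph{Contributions and Organization}
\begin{itemize}
\item Theorem~\ref{th:main} gives a necessary and sufficient condition for
\eqref{eq:stab} with constants independent of the dimension. The condition is
the same for all $p\ge2$, and $\alpha d$ need not be small. In
Example~\ref{ex} the mean dynamics is strictly unstable, yet the product is
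stable at $\alpha=1/d$.
\item Theorems~\ref{th:equiv} and~\ref{th:lsa} identify the deterministic limit
of the quadratic statistics of the product and of the iterates, for all times.
The iterates are centred at an explicit point $\hat\theta$, which can be at
distance of order one from the solution of the mean equation.
\item We apply these results to untruncated TD($\lambda$) with unbounded
features. For TD(0) with discount factor $\gamma$ on an autoregression with
coefficient $\rho$, Corollary~\ref{cor:td} gives the exact threshold for
$\alpha d$. It lies between $1/(1-\gamma\rho)$ and $2/(1-\gamma\rho)$.
\end{itemize}
Section~\ref{sec:main} states and proves the results on the product.
Section~\ref{sec:lsa} treats LSA and TD learning. The appendices contain the
computations for the examples and the technical lemmas.

\paragraph{Notations}
We use $|\cdot|$ for the Euclidean and Frobenius norms. We use $\|\cdot\|$ for
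the spectral norm, and for the norm it induces on linear maps of symmetric
matrices. We set $\|X\|_p=\E^{1/p}[|X|^p]$. The letter $Q$ always denotes a
deterministic symmetric matrix, and $\preceq$ is the semidefinite order.

\section{Main Results}\label{sec:main}

Fix $\rho\in(0,1)$, $L\ge1$ and the rank $r$. No constant below depends on $d$ or
on the dimensions of the state and of the innovations.

\begin{assum}\label{A1}
The vectors $(\xi_n)_{n\in\Z}$ are i.i.d.\ standard Gaussian. The chain takes
values in a Euclidean space and satisfies $Z_n=F(Z_{n-1},\xi_n)$, where
$|F(z,x)-F(z',x')|\le\rho|z-z'|+L|x-x'|$.
\end{assum}

We work with the stationary solution $(Z_n)_{n\in\Z}$. It is obtained by backward
iteration and is adapted to $\cF_n=\sigma(\xi_k:k\le n)$. Irreducibility is not
required.

\begin{assum}\label{A2}
The functions $a,b$ are $L$-Lipschitz, and $|\E a_0|,|\E b_0|\le L$. Moreover
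$\alpha d\le L$ and $\alpha\,\E|Z_0-\E Z_0|^2\le L$.
\end{assum}

The features need not be Gaussian, and $a(z)b(z)^\top$ may grow quadratically.
Under A\ref{A1} each coordinate of $Z_0$ has bounded variance. If the state has
dimension $O(d)$, then A\ref{A2} therefore allows $\alpha=\mu/d$ for any fixed
$\mu$.

Put $\tilde a_n=a_n-\E a_0$ and define the $r\times r$ matrices
\begin{equation}\label{eq:D}
c_j=\alpha\E[b_j^\top\tilde a_0],\qquad
q_j(Q)=\alpha\E[\tilde a_j^\top Q\tilde a_0],\qquad
D(\zeta)=\I+\sum_{j\ge1}c_j\zeta^j .
\end{equation}
The next assumption excludes the step sizes near which a zero of $\det D$ meets
the unit circle.

\begin{assum}\label{A3}
For $|\zeta|=1$, the matrix $D(\zeta)$ is invertible and
$\|D(\zeta)^{-1}\|\le L$.
\end{assum}

We call $D$ \emph{stable} if $\det D$ has no zero in the open unit disc. In that
case we write $D(\zeta)^{-1}=\sum_{j\ge0}g_j\zeta^j$ and define
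\begin{gather}
\hat b_n^\top=\sum_{j\ge0}g_jb_{n-j}^\top,\qquad
\hat A=\E[a_0\hat b_0^\top],\label{eq:Ahat}\\
\cL Q=-\hat A^\top Q-Q\hat A+\sum_{j\in\Z}\E[\hat b_j\,q_j(Q)\,\hat b_0^\top].
\label{eq:L}
\end{gather}
These series converge by Lemma~\ref{lem:basic}. For a fixed model and
$\alpha\to0$, we have $D\to\I$ and $\hat A\to A$, and the equation $\cL Q=-\I$
becomes the Lyapunov equation $A^\top Q+QA=\I$ used in \cite{DMNSW}. When
$\alpha d$ is of order one, the spectra of $A$ and $\hat A$ can lead to opposite
conclusions.

\begin{example}\label{ex}
Let $J$ be the rotation of $\R^2$ by $\pi/2$, and consider on
$\R^{d-2}\times\R^2$ the chain
\[
Z_n=\tfrac12\operatorname{diag}(\I,J)Z_{n-1}+\tfrac{\sqrt3}{2}\xi_n .
\]
Take $a(z)=z$ and $b(z)=A_\pm^\top z$, where
$A_\pm=\operatorname{diag}(\I,\pm(J-\I/8))$. The mean matrix is $A_\pm$.
Appendix~\ref{app:ex} proves the following for fixed $p$ and large $d$.

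The matrix $A_+$ has the eigenvalues $-1/8\pm i$. With independent samples,
\eqref{eq:stab} fails at every step size. Along the chain it fails for
$\alpha\le\mu_0/d$, where $\mu_0>0$ is a constant, but it \emph{holds} for
$\alpha=1/d$.

The matrix $A_-$ satisfies $A_-+A_-^\top\succ0$. At $\alpha=1/d$, the bound
\eqref{eq:stab} holds with independent samples and \emph{fails} along the chain.
\end{example}

\begin{theorem}\label{th:main}
Let $p\ge2$ and $K\ge1$. There are $\alpha_0,C,c>0$, depending only on
$\rho,L,r,p,K$, such that the following holds under A\ref{A1}--A\ref{A3} whenever
$\alpha\le\alpha_0$.
\begin{enumerate}
\item[(a)] If $D$ is not stable, then
$\limsup_n n^{-1}\log\E|\Gamma_{1:n}w|^2\ge c$ for some $w$.
\item[(b)] If $D$ is stable and $\cL Q\preceq-\I$ for some
$0\preceq Q\preceq K\I$, then for all $n$ and $w$,
\[
\|\Gamma_{1:n}w\|_p\le Ce^{-n\alpha/(4K)}|w| .
\]
\item[(c)] If $D$ is stable and $\cL Q\preceq-\I$ for some $Q$ with $\|Q\|\le K$
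that has a negative eigenvalue, then there is a unit vector $w$ with
$\E|\Gamma_{1:n}w|^2\ge ce^{cn\alpha}$ for all $n$.
\item[(d)] If $\E|\Gamma_{1:n}w|^2\le Ke^{-n\alpha/K}|w|^2$ for all $n$ and $w$,
then $D$ is stable and $\cL Q=-\I$ has a solution with $0\prec Q\preceq C\I$.
\end{enumerate}
\end{theorem}

For $\alpha=\mu/d$, the requirement $\alpha\le\alpha_0$ only says that $d$ is
large. Parts (b) and (d) are the announced equivalence. Parts (a) and (c) give
exponential divergence of the second moment in a fixed dimension. If $D$ is
stable and $\|\cL^{-1}\|\le K$, then exactly one of (b) and (c) applies to
$Q=-\cL^{-1}\I$. The bound in (b) also holds for the operator norm of
$\Gamma_{1:n}$, with an additional factor $\sqrt d$.

The next result shows that $\cL$ describes the whole evolution of the product.
Put $\varepsilon_\alpha=\sqrt\alpha\log^{k_0}(1/\alpha)$, where $k_0$ is an
absolute constant fixed by the proof.

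\begin{theorem}\label{th:equiv}
Assume A\ref{A1}--A\ref{A3} with $D$ stable. Suppose that
$\|e^{t\cL}\|\le Ke^{\omega t}$ for all $t\ge0$, where $|\omega|\le K$. Let
$p\ge2$ and $\eta\in(0,1]$. There are $\alpha_0,C>0$, depending only on
$\rho,L,r,p,K,\eta$, such that for $\alpha\le\alpha_0$ and all $n,w,Q$,
\[
\big\|w^\top\Gamma_{1:n}^\top Q\,\Gamma_{1:n}w-w^\top(e^{n\alpha\cL}Q)w\big\|_p
\le C\varepsilon_\alpha e^{(\omega+\eta)n\alpha}\|Q\|\,|w|^2 .
\]
\end{theorem}

The hypothesis on $e^{t\cL}$ always holds with $\omega=\|\cL\|$, which is bounded
by Lemma~\ref{lem:basic}. The power $\sqrt\alpha$ cannot be improved, as the
central limit theorem shows when $d=1$.

We now compare with earlier work. The admissible step sizes in \cite{DMNSW}
decrease rapidly with $d$. Mou et al.\ \cite{MPWB} obtain a linear dependence on
$d$ for stable mean dynamics, with steps that are small compared with
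$1/(d\,t_{\rm mix})$. For finite chains, mean-square stability is decided exactly
by a matrix whose size is $d^2$ times the number of states \cite{HS}. An exact
analysis of LMS with two taps is given in \cite{FF}. The diffusion approximation
of \cite{FMRP} keeps the drift $A$. Stabilization of linear systems by noise is
known in continuous time \cite{ACW}. There the noise is designed for the purpose,
whereas Example~\ref{ex} keeps the law of each factor fixed and changes only
their dependence.

The closest results concern independent data. In that case $D=\I$, $\hat A=A$,
and only the term $j=0$ remains in \eqref{eq:L}. Exact thresholds and
high-dimensional learning curves are then known \cite{FW,PLPP,BGJ,CPPS}. Bordelon
et al.\ \cite{BMKP} derive learning curves for TD by methods of statistical
physics, with updates computed from independent episodes.

The filter $D^{-1}$ appears as a heuristic approximation for LMS with a tapped
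delay line in the work of Clarkson and White \cite{CW}; see also \cite{Bu}. Delay
lines have memory of order $d$ and are not covered by A\ref{A1} uniformly in $d$.
Our proof borrows conditioning on a delayed iterate from \cite{SY}, and the
control of unbounded factors by an exponential weight from \cite{PV,DMNSW}. In
those arguments the effect of the most recent updates is an error term. Here it
is of leading order, and we solve for it.

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:equiv}}\label{sec:proof}

Throughout, $\alpha$ is sufficiently small, and $C,c>0$ may change from line to
line. Set $\ell=\lceil\log^2(1/\alpha)\rceil$, so that $e^{-c\ell}$ is smaller
than any fixed power of $\alpha$. We write $x\lesssim x'$ if $x\le C\ell^kx'$ for
an absolute constant $k$. Terms $o(1)$ tend to zero with $\alpha$, uniformly in
$n$ and in the model.

Fix $p\ge2$ and $w\in\R^d$. For $n\ge1$ put $w_n=\Gamma_{1:n}w$ and
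$e_n=b_n^\top w_{n-1}$. For $n\le0$ put $w_n=w$ and $e_n=0$. Then
\begin{equation}\label{eq:w}
w_n=w_{n-1}-\alpha a_ne_n,\qquad n\in\Z .
\end{equation}
Each of these variables has moments of all orders. Define the envelopes
\[
M_n=\sup_{k\le n}e^{-(n-k)/\ell}\|w_k\|_p,\qquad
M'_n=\sup_{k\le n}e^{-(n-k)/\ell}\|e_k\|_p .
\]
We use repeatedly that $M_{n-j}\le e^{j/\ell}M_n$ and
$M'_{n-j}\le e^{j/\ell}M'_n$ for $j\ge0$.

The following lemma is proved in Appendix~\ref{app:tech}. The same exponent $p$
appears on both sides of its bounds, which will allow us to close the estimates.

\begin{lemma}\label{lem:dec}
Assume A\ref{A1} and A\ref{A2}. Let $n\ge1$, $0\le j<\ell$ and $\|Q\|\le1$.
\begin{enumerate}
\item[(i)] Each of the variables
\[
(\alpha b_n^\top a_{n-j}-c_j)e_{n-j},\qquad
(\alpha a_n^\top Qa_{n-j}-q_j(Q))e_{n-j},\qquad \alpha a_ne_n
\]
has $L^p$ norm $\lesssim\sqrt\alpha\,(M_n+M_n')$.
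\item[(ii)] If $v$ is $\cF_{n-\ell}$-measurable and
$|v|\le2\max_{n-3\ell\le k\le n}|w_k|$, then
$\|a_n^\top v\|_p+\|b_n^\top v\|_p\lesssim\|v\|_p+\alpha M_n$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: Solving the feedback loop.}
Put $f_n=b_n^\top w_{n-\ell}$ for $n\ge1$, and $f_n=0$ for $n\le0$. By
\eqref{eq:w}, $e_n=f_n-\sum_{j=1}^{\ell-1}\alpha b_n^\top a_{n-j}e_{n-j}$. Hence,
for all $n\in\Z$,
\begin{equation}\label{eq:loop}
e_n+\sum_{j\ge1}c_je_{n-j}=f_n+u_n,\qquad
u_n=\sum_{j=1}^{\ell-1}(c_j-\alpha b_n^\top a_{n-j})e_{n-j}
+\sum_{j\ge\ell}c_je_{n-j}.
\end{equation}
Lemma~\ref{lem:dec} and the bound $|c_j|\le C\rho^j$ of Lemma~\ref{lem:basic}
give
\begin{equation}\label{eq:raw}
\|f_n\|_p\lesssim M_n,\qquad
\|u_n\|_p+\|w_n-w_{n-1}\|_p\lesssim\sqrt\alpha\,(M_n+M_n').
\end{equation}

Until Step~5, assume that $D$ is stable. All sequences in \eqref{eq:loop} vanish
for $n\le0$, so
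\begin{equation}\label{eq:solve}
e_n=\sum_{j\ge0}g_j(f_{n-j}+u_{n-j}).
\end{equation}
Since $|g_j|\le Ce^{-cj}$, we get $\|e_k\|_p\lesssim M_k+\sqrt\alpha M_k'$ for
every $k$. Multiply by $e^{-(n-k)/\ell}$ and take the supremum over $k\le n$. This
gives $M_n'\lesssim M_n+\sqrt\alpha M_n'$, and the last term can be absorbed.
Therefore
\begin{equation}\label{eq:apriori}
M_n'\lesssim M_n,\qquad
\|u_n\|_p+\|w_n-w_{n-1}\|_p\lesssim\sqrt\alpha\,M_n .
\end{equation}

\paragraph{Step 2: Expanding a quadratic form.}

\begin{proposition}\label{prop:step}
For every $n\ge1$ and $Q$,
\[
w_n^\top Qw_n=w_{n-1}^\top(Q+\alpha\cL Q)w_{n-1}+\alpha(S_n+T_n),
\]
where $S_n$ is $\cF_n$-measurable, $\E[S_n\mid\cF_{n-3\ell}]=0$, and
\[
\|S_n\|_{p/2}\lesssim\|Q\|M_n^2,\qquad
\|T_n\|_{p/2}\lesssim(\sqrt\alpha+\mathbf 1_{\{n\le3\ell\}})\|Q\|M_n^2 .
\]
\end{proposition}

\begin{proof}
We may assume $\|Q\|=1$, and we write $q_j=q_j(Q)$. By \eqref{eq:w}, the
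increment of the quadratic form equals $\alpha e_n^\top h_n$, where
\[
h_n=-2a_n^\top Qw_{n-\ell}+\alpha a_n^\top Qa_ne_n
+2\sum_{j=1}^{\ell-1}\alpha a_n^\top Qa_{n-j}e_{n-j}.
\]
Lemma~\ref{lem:dec} and \eqref{eq:apriori} give
$\|e_n\|_p+\|h_n\|_p\lesssim M_n$. This settles the case $n\le3\ell$, with
$S_n=0$.

Let $n>3\ell$, $m=n-3\ell$ and $v=w_m$. For $n-2\ell\le i\le n$, the vector
$w_{i-\ell}-v$ is $\cF_{i-\ell}$-measurable, and its $L^p$ norm is
$\lesssim\sqrt\alpha M_n$ by \eqref{eq:apriori}. Lemma~\ref{lem:dec}(ii) then
gives
\[
\|f_i-b_i^\top v\|_p\lesssim\sqrt\alpha M_n,\qquad
\|a_n^\top Q(w_{n-\ell}-v)\|_p\lesssim\sqrt\alpha M_n .
\]
For $n-\ell<k\le n$ define
\[
\hat e_k=\sum_{j=0}^{\ell}g_jb_{k-j}^\top v,\qquad
\hat h_n=-2a_n^\top Qv+q_0\hat e_n+2\sum_{j=1}^{\ell-1}q_j\hat e_{n-j}.
\]
From \eqref{eq:solve} and \eqref{eq:apriori} we obtain
$\|e_k-\hat e_k\|_p\lesssim\sqrt\alpha M_n$. Together with
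Lemma~\ref{lem:dec}(i), this gives $\|h_n-\hat h_n\|_p\lesssim\sqrt\alpha M_n$.
By the Cauchy--Schwarz inequality, $\Xi_n=\hat e_n^\top\hat h_n$ satisfies
\begin{equation}\label{eq:Xi}
\|\Xi_n\|_{p/2}\lesssim M_n^2,\qquad
\|e_n^\top h_n-\Xi_n\|_{p/2}\lesssim\sqrt\alpha M_n^2 .
\end{equation}

Set $S_n=\Xi_n-\E[\Xi_n\mid\cF_m]$. To compute the conditional mean, start a
second chain at time $m$ from an independent stationary state $Z'_m$, and drive
it with the same innovations. The chain $(Z'_k)_{k\ge m}$ is stationary and
independent of $\cF_m$, and
\begin{equation}\label{eq:couple}
|Z_k-Z_k'|\le\rho^{k-m}|Z_m-Z_m'| .
\end{equation}
Let $\Xi'_n$ be $\Xi_n$ computed from $Z'$, with the same $v$. Since
$q_{-j}=q_j^\top$, the quantity $\E[\Xi_n'\mid\cF_m]$ is $v^\top(\cL Q)v$ with the
series in \eqref{eq:Ahat} and \eqref{eq:L} truncated. The truncation error is at
most $Ce^{-c\ell}|v|^2$.

Next, $\Xi_n$ is a quadratic form in the variables $a_n^\top Qv$ and
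$b_i^\top v$, $i>m+\ell$, and its coefficients have bounded absolute sum.
Conditionally on $\cF_m$, the primed versions of these variables have $L^2$ norm
at most $C|v|$. By \eqref{eq:couple}, they differ from the unprimed ones by at
most $C\rho^\ell\alpha^{-1/2}V_m|v|$ in conditional $L^2$ norm, where
$V_m=\exp(\sqrt\alpha|Z_m-\E Z_0|)$. Hence
\[
\big|\E[\Xi_n\mid\cF_m]-v^\top(\cL Q)v\big|\le C\sqrt\alpha\,V_m^2|v|^2 .
\]
Lemma~\ref{lem:V} gives $\|V_mv\|_p\le CM_n$. Finally, by \eqref{eq:apriori},
replacing $v$ by $w_{n-1}$ in $v^\top(\cL Q)v$ costs $\lesssim\sqrt\alpha M_n^2$
in $L^{p/2}$. Combining these bounds with \eqref{eq:Xi} proves the claim.
\end{proof}

\paragraph{Step 3: Summation, and proof of Theorem~\ref{th:equiv}.}
Let $p\ge4$. Take any $Q_1,\dots,Q_n$ and put $x_k=\|Q_k\|M_k^2$. We claim that
\begin{equation}\label{eq:sum}
\Big\|\sum_{k=1}^n\big\{w_k^\top Q_kw_k-w_{k-1}^\top(e^{\alpha\cL}Q_k)w_{k-1}\big\}\Big\|_{p/2}
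\lesssim\sqrt\alpha\,\Big\{\alpha\sum_{k=1}^nx_k+\Big(\alpha\sum_{k=1}^nx_k^2\Big)^{1/2}\Big\}.
\end{equation}
Apply Proposition~\ref{prop:step} at time $k$ to $Q_k$. The difference
$e^{\alpha\cL}Q_k-Q_k-\alpha\cL Q_k$ has norm at most $C\alpha^2\|Q_k\|$, so its
contribution can be included in $T_k$. Along each residue class modulo $3\ell$,
the $S_k$ are martingale differences. Burkholder's inequality
\cite[Theorem~2.10]{HH} and Minkowski's inequality give
$\|\sum_kS_k\|_{p/2}\lesssim(\sum_kx_k^2)^{1/2}$. The sum of the $T_k$ over
$k\le3\ell$ obeys the same bound by Cauchy--Schwarz. The sum of the other $T_k$
has norm $\lesssim\sqrt\alpha\sum_kx_k$. This proves \eqref{eq:sum}.

Now choose $Q_k=e^{(n-k)\alpha\cL}Q$, so that the sum in \eqref{eq:sum}
telescopes. Put
\[
H_n=\max_{0\le k\le n}e^{-(\omega+\eta)k\alpha}\|w_k\|_p^2<\infty .
\]
Since $|\omega+\eta|\alpha\le2/\ell$, we have
$M_k^2\le e^{(\omega+\eta)k\alpha}H_n$ for $0\le k\le n$. It follows that
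$x_k\le K\|Q\|H_ne^{(\omega+\eta)n\alpha}e^{-\eta(n-k)\alpha}$, and so
\begin{equation}\label{eq:boot}
\big\|w_n^\top Qw_n-w^\top(e^{n\alpha\cL}Q)w\big\|_{p/2}
\lesssim\sqrt\alpha\,\|Q\|H_ne^{(\omega+\eta)n\alpha}.
\end{equation}
Using this with $Q=\I$ at all times up to $n$ gives $H_n\le K|w|^2+o(1)H_n$.
Thus $H_n\le2K|w|^2$ for every $n$. Substituting in \eqref{eq:boot}, with $2p$ in
place of $p$, proves Theorem~\ref{th:equiv}.

\paragraph{Step 4: The Lyapunov criterion.}
By Lemma~\ref{lem:basic}, $e^{t\cL}$ preserves the semidefinite order, and
\begin{equation}\label{eq:pos}
e^{t\cL}\I\succeq e^{-t\hat A^\top}e^{-t\hat A}\succeq e^{-Ct}\I,\qquad
\|e^{t\cL}\|=\|e^{t\cL}\I\| .
\end{equation}

\emph{Proof of (b).} We have
$Q=e^{\cL}Q-\int_0^1e^{t\cL}\cL Q\,dt\succeq\int_0^1e^{t\cL}\I\,dt\succeq c\I$.
Also $\cL Q\preceq-Q/K$, which implies $e^{t\cL}Q\preceq e^{-t/K}Q$. Consequently
\begin{equation}\label{eq:decay}
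\|e^{-t\hat A}\|^2\le\|e^{t\cL}\|\le Ce^{-t/K}.
\end{equation}
Apply Theorem~\ref{th:equiv} to the identity matrix, with $\omega=-1/K$ and
$\eta=1/(2K)$.

\emph{Proof of (c).} Take $p=2$ and a unit vector $w$ with $w^\top Qw<0$. By
Theorem~\ref{th:equiv} and \eqref{eq:pos}, $c\le\E|w_k|^2\le C$ for
$k\le2/\alpha$. Put $\Sigma_n=\alpha\sum_{k=0}^{n-1}\E|w_k|^2$. Since
$M_k^2\le\sum_{j=0}^ke^{-2(k-j)/\ell}\E|w_j|^2$, we have
$\alpha\sum_{k=1}^nM_k^2\le2\ell\,\Sigma_{n+1}$. Take expectations in
Proposition~\ref{prop:step}, sum over time, and use $\cL Q\preceq-\I$:
\[
-K\,\E|w_n|^2\le\E[w_n^\top Qw_n]
\le-\Sigma_n+o(1)\big(1+\Sigma_n+\alpha\E|w_n|^2\big).
\]
For $n\ge1/\alpha$ we have $\Sigma_n\ge c$, so this gives
$\E|w_n|^2\ge\Sigma_n/(2K)$. Hence $\Sigma_{n+1}\ge(1+\alpha/(2K))\Sigma_n$, and
(c) follows.

\emph{Proof of (d).} By part (a), proved in Step~5, $D$ is stable. Choose $T>0$
with $Ke^{-T/K}\le1/4$ and put $n=\lceil T/\alpha\rceil$. Theorem~\ref{th:equiv}
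with $\omega=\|\cL\|$ gives
\[
|w^\top(e^{n\alpha\cL}Q)w|\le(1/4+o(1))\|Q\||w|^2\quad\text{for all }w,Q .
\]
So $\|e^{n\alpha\cL}\|\le1/2$. Since $\|\cL\|\le C$, it follows that
$\|e^{t\cL}\|\le Ce^{-ct}$. The matrix $Q=\int_0^\infty e^{t\cL}\I\,dt$ has the
required properties.

\paragraph{Step 5: An unstable loop.}
We prove (a). Only \eqref{eq:loop} and \eqref{eq:raw} are used from the previous
steps, with $p=2$. Let $\det D(\zeta_0)=0$ with $|\zeta_0|<1$. By
Lemma~\ref{lem:basic}, $D^{-1}$ is bounded on an annulus
$1-2\eta_0\le|\zeta|\le1$, so $|\zeta_0|<1-2\eta_0$. Put $s=1-\eta_0$. By Cauchy's
estimates, the Laurent coefficients $(g'_j)_{j\in\Z}$ of $D^{-1}$ on the annulus
satisfy $\sum_j|g'_j|s^j\le C$.

Suppose that $w$ is a unit vector with $H=\sup_{n\ge0}s^n\|w_n\|_2<\infty$. Then
$s^nM_n\le H$ for $n\ge0$. By Lemma~\ref{lem:V},
$H'=\sup_{n\ge0}s^n\|e_n\|_2$ is finite, and $s^nM'_n\le H'$. The $L^2$-valued
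generating functions of $e,f,u$ therefore converge for $|\zeta|<s$, and
\eqref{eq:loop} reads
\begin{equation}\label{eq:gf}
D(\zeta)\sum_{n\ge1}e_n\zeta^n=\sum_{n\ge1}(f_n+u_n)\zeta^n .
\end{equation}
Multiplying by $D^{-1}$ on $1-2\eta_0<|\zeta|<s$ gives
$e_n=\sum_{j\in\Z}g'_j(f_{n-j}+u_{n-j})$. By \eqref{eq:raw},
$H'\lesssim H+\sqrt\alpha H'$, so $H'\lesssim H$. Summing the increments in
\eqref{eq:raw} now gives $s^n\|w_n-w\|_2\lesssim\sqrt\alpha H$. Hence $H\le2$, and
\[
s^n\|f_n\|_2\lesssim1,\qquad s^n\|u_n\|_2\lesssim\sqrt\alpha .
\]

Let $x\in\mathbb C^r$ be a unit vector with $x^*D(\zeta_0)=0$. Define the random
row vector $B=\sum_{n\ge1}\zeta_0^nx^*b_n^\top$. Evaluate \eqref{eq:gf} at
$\zeta_0$ and multiply by $x^*$, so that the left side vanishes. We have
$f_n=b_n^\top w$ for $1\le n\le\ell$, and the terms with $n>\ell$ contribute
$\lesssim(|\zeta_0|/s)^\ell$. Therefore $\|Bw\|_2\lesssim\sqrt\alpha$.

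If $H$ were finite for all $d$ coordinate vectors, we would get
$\E|B|^2\lesssim\alpha d\le L$. But $x^*D(\zeta_0)=0$ means that
$x^*=-\alpha\E[B\tilde a_0]$, so
\[
1\le\alpha\|B\|_2\|\tilde a_0\|_2\lesssim\sqrt\alpha .
\]
This is impossible for small $\alpha$. Thus $\sup_ns^n\|w_n\|_2=\infty$ for some
coordinate vector $w$, which proves (a). \qed

\section{Application to Linear Stochastic Approximation}\label{sec:lsa}

We return to \eqref{eq:lsa}, in the stable case (b) of Theorem~\ref{th:main}.
Assume that $y$ is $L$-Lipschitz and $|\E y_0|\le L$. For the matrix $Q$ of
case (b), the sum in \eqref{eq:L} is positive semidefinite, by
Lemma~\ref{lem:basic}. Hence $\hat A^\top Q+Q\hat A\succeq\I$, which implies
$\|\hat A^{-1}\|\le2K$. Define
\begin{equation}\label{eq:thetahat}
\hat y_n=\sum_{j\ge0}g_jy_{n-j},\qquad
\hat\theta=\hat A^{-1}\E[a_0\hat y_0],\qquad
\hat\nu_n=\hat y_n-\hat b_n^\top\hat\theta ,
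\end{equation}
and, for arbitrary $Q$, put
$\sigma(Q)=\sum_{j\in\Z}\E[\hat\nu_j^\top q_j(Q)\hat\nu_0]$.

\begin{theorem}\label{th:lsa}
Under these assumptions, let $p\ge2$ and let $\theta_0$ be deterministic. There
are $\alpha_0,C>0$, depending only on $\rho,L,r,p,K$, such that for
$\alpha\le\alpha_0$, $|x|\le1$, $\|Q\|\le1$ and all $n\ge0$,
\begin{align*}
\big\|x^\top\{\theta_n-\hat\theta-e^{-n\alpha\hat A}(\theta_0-\hat\theta)\}\big\|_p
&\le C\varepsilon_\alpha(1+|\theta_0|^2),\\
\big\|(\theta_n-\hat\theta)^\top Q(\theta_n-\hat\theta)-\sigma(-\cL^{-1}Q)\big\|_p
&\le C\big(\varepsilon_\alpha+e^{-n\alpha/(2K)}\big)(1+|\theta_0|^2).
\end{align*}
\end{theorem}

Taking expectations in the first bound and optimizing over $x$ gives
$\limsup_n|\E\theta_n-\hat\theta|=O(\varepsilon_\alpha)$. If $A$ is invertible,
the asymptotic bias is thus $\hat\theta-A^{-1}\E[a_0y_0]$, up to this error. In
fixed dimension, Huo, Chen and Xie \cite{HCX} expand the bias in powers of
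$\alpha$. Formula \eqref{eq:thetahat} holds throughout the stable range of
$\alpha d$, and $A$ may be singular.

\begin{proof}
Lemma~\ref{lem:basic}(i) gives $|\E[a_0\hat y_0]|\le C$, so $|\hat\theta|\le C$.
Put $\nu_n=y_n-b_n^\top\hat\theta$ and
\[
w_n=\begin{pmatrix}\theta_n-\hat\theta\\1\end{pmatrix},\qquad
a_n^+=\begin{pmatrix}a_n\\0\end{pmatrix},\qquad
b_n^+=\begin{pmatrix}b_n\\-\nu_n^\top\end{pmatrix}.
\]
Then $w_n=(\I-\alpha a_n^+b_n^{+\top})w_{n-1}$. This system satisfies
A\ref{A1}--A\ref{A3} with a larger $L$, and it has the same $D$. Since
$\E[a_0\hat\nu_0]=0$, its matrix \eqref{eq:Ahat} is
$\operatorname{diag}(\hat A,0)$. Its operator \eqref{eq:L} is
\[
\cL^+\begin{pmatrix}Q&x\\x^\top&\tau\end{pmatrix}
=\begin{pmatrix}\cL Q&-\hat A^\top x-\chi(Q)\\
-x^\top\hat A-\chi(Q)^\top&\sigma(Q)\end{pmatrix},\qquad
\chi(Q)=\sum_{j\in\Z}\E[\hat b_jq_j(Q)\hat\nu_0],
\]
where $|\chi(Q)|+|\sigma(Q)|\le C\|Q\|$. If $Q^+$ has blocks $Q,x,\tau$, then
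$e^{t\cL^+}Q^+$ has blocks
\begin{equation}\label{eq:blocks}
e^{t\cL}Q,\qquad
e^{-t\hat A^\top}x-\int_0^te^{-(t-s)\hat A^\top}\chi(e^{s\cL}Q)\,ds,\qquad
\tau+\int_0^t\sigma(e^{s\cL}Q)\,ds .
\end{equation}
By \eqref{eq:decay}, the first two have norm at most $Ce^{-t/(2K)}\|Q^+\|$, and
the third is bounded by $C\|Q^+\|$.

Apply \eqref{eq:sum}, with exponent $2p$, to $Q_k=e^{(n-k)\alpha\cL^+}Q^+$. Each
summand is unchanged if the bottom right entry of $Q_k$ is set to zero. Indeed,
$\cL^+$ does not depend on that entry, and the last coordinate of $w_k$ is
constant. With $H_n=\max_{0\le k\le n}\|w_k\|_{2p}^2$, we may therefore use
$x_k\le Ce^{-(n-k)\alpha/(2K)}\|Q^+\|H_n$. This gives
\begin{equation}\label{eq:curve}
\big\|w_n^\top Q^+w_n-w_0^\top(e^{n\alpha\cL^+}Q^+)w_0\big\|_p
\lesssim\sqrt\alpha\,\|Q^+\|H_n .
\end{equation}
As in Step~3, the choice $Q^+=\I$ yields $H_n\le C|w_0|^2$. The two assertions
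follow from \eqref{eq:blocks} and \eqref{eq:curve} with the blocks $(0,x,0)$ and
$(Q,0,0)$, since $-\cL^{-1}=\int_0^\infty e^{s\cL}ds$.
\end{proof}

Note that \eqref{eq:blocks} and \eqref{eq:curve} give the entire learning curve,
including its transient.

\subsection{Temporal Difference Learning Algorithms}

Consider a Markov reward process with discount factor $\gamma\in(0,1)$ whose
state $X_n$ satisfies A\ref{A1} and $\alpha\E|X_0-\E X_0|^2\le L$. Let the reward
$\mathrm R$ and the feature map $\psi$, with values in $\R^d$, be $L$-Lipschitz
with means of norm at most $L$. Assume $\alpha d\le L$. For $\lambda\in[0,1]$,
define the stationary trace $\varphi_n=\sum_{j\ge0}(\gamma\lambda)^j\psi(X_{n-j})$.
Then TD($\lambda$) is \eqref{eq:lsa} with
\[
a_n=\varphi_{n-1},\qquad b_n=\psi(X_{n-1})-\gamma\psi(X_n),\qquad
y_n=\mathrm R(X_{n-1}).
\]
Take $Z_n=(X_n,\epsilon X_{n-1},\epsilon\varphi_{n-1})$. Its update map has
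Lipschitz constant at most $\max(\rho,\gamma\lambda)+\epsilon(1+L)$ in the state,
which is less than one for a small fixed $\epsilon$. Its total variance is at
most a constant times that of $X_0$. So A\ref{A1} and A\ref{A2} hold with
constants independent of $d$, and the results above apply without truncating the
trace.

The simplest model can be solved completely. Let
\[
X_n=\rho X_{n-1}+\sqrt{1-\rho^2}\,\xi_n\in\R^d,\qquad\psi(x)=x,\qquad
\mathrm R(x)=\kappa\,\theta_\star^\top x,\qquad\kappa=1-\gamma\rho,
\]
with $|\theta_\star|\le1$. The value function is exactly
$x\mapsto\theta_\star^\top x$. Define
\[
\beta=\rho(1-\kappa\mu),\qquad
P(\mu)=2\kappa(1+\gamma\rho\mu)(1-\kappa\mu)+(1-\gamma^2)\mu .
\]

\begin{corollary}\label{cor:td}
The polynomial $P$ has a unique positive root $\mu_\star$, and
$1/\kappa<\mu_\star<2/\kappa$. Fix $\rho,\gamma,\mu$ and $p\ge2$, and run
TD(0) with $\alpha=\mu/d$ and $|\theta_0|\le1$. For all large $d$:
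\begin{enumerate}
\item[(i)] If $\mu<\mu_\star$, then \eqref{eq:stab} holds with constants
independent of $d$, and
\[
\hat\theta=\frac{\theta_\star}{1+\gamma\rho\mu},\qquad
\limsup_{n\to\infty}\Big\||\theta_n-\hat\theta|^2
-\frac{\mu\gamma^2(1-\beta^2)}{P(\mu)}|\hat\theta|^2\Big\|_p\le C\varepsilon_\alpha .
\]
\item[(ii)] If $\mu>\mu_\star$ and $\beta\neq-1$, then
$\limsup_nn^{-1}\log\E\|\Gamma_{1:n}\|^2>0$.
\item[(iii)] If the transitions are instead drawn independently from the law of
$(X_0,X_1)$, the corresponding threshold is $2\kappa/(1-2\gamma\rho+\gamma^2)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:td}. The threshold in (iii) is at most $2$ when
$\gamma\ge\rho$, whereas $\mu_\star\to\infty$ as $\gamma,\rho\to1$. In this model,
slow mixing therefore permits larger steps, although the usual sufficient
conditions shrink with the mixing time. The price is the bias in (i): the value
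function is underestimated by the factor $1+\gamma\rho\mu$, even though the
features represent it exactly.

\paragraph{Conclusions}
At step sizes of order $1/d$, Markovian LSA is governed by the filtered matrix
$\hat A$ and the operator $\cL$. Together with $D$, they decide stability and
give the learning curve and the bias. The results require a constant step size, a
stationary contractive chain with Gaussian innovations, and updates of bounded
rank. They do not describe the behaviour at critical step sizes, or memory that
grows with $d$.

\appendix

\section{Proof for Example~\ref{ex}}\label{app:ex}

The chain has identity covariance, and
$\E[Z_jZ_0^\top]=2^{-j}\operatorname{diag}(\I,J^j)$ for $j\ge0$.

\emph{The step size $\alpha=1/d$.} Here $c_j=2^{-j}(1+O(1/d))$. Hence
$D(\zeta)^{-1}=1-\zeta/2+O(1/d)$ uniformly on $|\zeta|\le3/2$, so $D$ is stable
and A\ref{A3} holds. Since $(\I-J/4)(J-\I/8)=\I/8+33J/32$,
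\[
\hat A=\operatorname{diag}\big(\tfrac34\I,\ \pm(\tfrac18\I+\tfrac{33}{32}J)\big)+O(1/d).
\]
Take $Q=\operatorname{diag}(2\I,\pm t\I)$ with $t>0$ fixed. Then
$q_j(Q)=2^{1-|j|}(1+O(1/d))$. The first $d-2$ coordinates of $Z_n-Z_{n-1}/2$ form
a white noise of covariance $\frac34\I$, independent of the last two. Therefore
\[
\cL Q=\operatorname{diag}\big(-\tfrac32\I,\ N-\tfrac t4\I\big)+O(1/d),
\]
where the $2\times2$ matrix $N$ depends neither on $t$ nor on $d$. With
$t=4(\|N\|+2)$ and $d$ large, $\cL Q\preceq-\I$. Theorem~\ref{th:main}(b) applies
to $A_+$, and Theorem~\ref{th:main}(c) applies to $A_-$.

\emph{Small steps for $A_+$.} If $\alpha=\mu/d$ with $\mu$ small, then
$D=1+O(\mu)$ on $|\zeta|\le3/2$. The matrix $Q=\operatorname{diag}(\I,-8\I)$
satisfies $\cL Q=-A_+^\top Q-QA_++O(\mu)=-2\I+O(\mu)$, so
Theorem~\ref{th:main}(c) applies.

\emph{Independent samples.} For $A_+$, the mean
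$\E\Gamma_{1:n}=(\I-\alpha A_+)^n$ is unbounded for every $\alpha>0$. For $A_-$
and $\alpha=1/d$, we have $D=1$, and $Q=\operatorname{diag}(2\I,20\I)$ gives
\[
\cL Q=-A_-^\top Q-QA_-+2A_-^\top A_-+O(1/d)\preceq-\I .
\]
Theorem~\ref{th:main}(b) applies. \qed

\section{Technical lemmas}\label{app:tech}

We assume A\ref{A1} and A\ref{A2}, and translate the state so that $\E Z_0=0$. We
use Gaussian concentration \cite[Theorem~5.6]{BLM}: a $1$-Lipschitz real function
of a standard Gaussian vector deviates from its mean by more than $t$ with
probability at most $2e^{-t^2/2}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $h$ is a real $1$-Lipschitz function of $(Z_i,Z_j)$, then
$\PP(|h-\E h|>t)\le2e^{-ct^2}$. The same holds conditionally on $\cF_k$, around
the conditional mean, for $k\le\min(i,j)$. In particular,
$\|a_0^\top v\|_p+\|b_0^\top v\|_p\le C|v|$ for deterministic $v$.
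\item[(ii)] For $j\ge0$, $|c_j|\le C\rho^j$ and
$|q_{\pm j}(Q)|\le C\rho^j\|Q\|$.
\item[(iii)] Under A\ref{A3}, there is a constant $\eta_0\in(0,1/4)$ such that
$\|D(\zeta)^{-1}\|\le2L$ for $1-2\eta_0\le|\zeta|\le1+2\eta_0$.
\item[(iv)] If moreover $D$ is stable, then $|g_j|\le Ce^{-cj}$ and
$\|\hat A\|+\|\cL\|\le C$. For $Q\succeq0$, the sum in \eqref{eq:L} is positive
semidefinite, and $e^{t\cL}Q\succeq e^{-t\hat A^\top}Qe^{-t\hat A}$. Finally,
\eqref{eq:pos} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $Z_k$, the state $Z_i$ is a Lipschitz function of
$(\xi_{k+1},\dots,\xi_i)$ with constant $L(1-\rho^2)^{-1/2}$. Gaussian
concentration gives the conditional bound, and letting $k\to-\infty$ gives the
unconditional one. The last claim follows because the coordinates of
$a_0^\top v$ and $b_0^\top v$ are $L|v|$-Lipschitz, with means at most $L|v|$ in
absolute value.

(ii) A vector-valued $L$-Lipschitz function of $Z_0$ has total variance at most
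$L^2\E|Z_0|^2\le L^3/\alpha$. The maps $z\mapsto\E[a_j\mid Z_0=z]$ and
$z\mapsto\E[b_j\mid Z_0=z]$ are $L\rho^j$-Lipschitz. Condition on $Z_0$ in
\eqref{eq:D} and apply Cauchy--Schwarz. For negative indices use
$q_{-j}=q_j^\top$.

(iii) By (ii), $D$ is analytic with bounded derivative on
$|\zeta|\le\rho^{-1/2}$. The claim follows from A\ref{A3}.

(iv) Cauchy's estimates on $|\zeta|=1+2\eta_0$ bound $g_j$. Hence
$\|\hat b_0^\top v\|_2\le C|v|$ by (i), and the bounds on $\hat A$ and $\cL$
follow from (i) and (ii).

Let $Q\succeq0$, and let $(\tilde a'_j)$ be an independent copy of the process
$(\tilde a_j)$. The sequence $U_j=Q^{1/2}\tilde a'_j\hat b_j^\top v$ is stationary,
and
\[
\sum_{j\in\Z}v^\top\E[\hat b_jq_j(Q)\hat b_0^\top]v
=\alpha\sum_{j\in\Z}\E[U_j^\top U_0]
=\alpha\lim_{n\to\infty}\frac1n\E\Big|\sum_{j=1}^nU_j\Big|^2\ge0 .
\]
Expand $e^{t\cL}$ by Duhamel's formula around the semigroup
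$Q\mapsto e^{-t\hat A^\top}Qe^{-t\hat A}$. Every term of the resulting series
preserves positive semidefiniteness, which gives the lower bound. Applying
$e^{t\cL}$ to $-\|Q\|\I\preceq Q\preceq\|Q\|\I$ gives the norm identity in
\eqref{eq:pos}.
\end{proof}

We now use the notation of Section~\ref{sec:proof}, and put
\[
R_n=\sqrt\alpha\,|Z_n|,\qquad V_n=e^{R_n},\qquad G_n=\sqrt\alpha\,|F(0,\xi_n)| .
\]
By A\ref{A1},
\begin{equation}\label{eq:drift}
R_n\le\rho R_{n-1}+G_n .
\end{equation}
The $G_n$ are i.i.d. By A\ref{A2}, $\E R_0\le\sqrt L$ and
$\E G_1\le\E R_1+\rho\E R_0\le2\sqrt L$. Concentration then gives
$\E e^{tR_0}+\E e^{tG_1}\le C_t$ for each $t>0$. Also,
$|a(z)|\le L(1+|z|+\E|Z_0|)$, and the same holds for $b$. So there is a constant
$C_0$ such that
\begin{equation}\label{eq:J}
1+\alpha|a_n|^2+\alpha|b_n|^2\le\Lambda_n:=C_0(1+R_n)^2 .
\end{equation}
In particular, $|w_n|\le\Lambda_n|w_{n-1}|$.

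\begin{lemma}\label{lem:V}
For all $n\in\Z$, $\|V_nw_n\|_p\le CM_n$ and
$\|e_n\|_p\le C\alpha^{-1/2}M_n$.
\end{lemma}

\begin{proof}
Both bounds are clear for $n\le0$. Let $n\ge1$ and $\delta=(1-\rho)/2$, so that
$(1+2\delta)\rho\le1$. By \eqref{eq:drift}, for any $t>0$,
\[
\mathbf 1_{\{R_n>t\}}V_n\Lambda_n\le Ce^{-\delta t}e^{(1+2\delta)R_n}
\le Ce^{-\delta t}e^{2G_n}V_{n-1}.
\]
Choose the constant $t$ so that $Ce^{-\delta t}\|e^{2G_n}\|_p\le1/4$. Since $G_n$
is independent of $\cF_{n-1}$,
\[
\|V_nw_n\|_p\le e^t\|w_n\|_p+\tfrac14\|V_{n-1}w_{n-1}\|_p .
\]
Iterating, and using $\|w_{n-j}\|_p\le e^{j/\ell}M_n\le e^jM_n$, proves the first
bound. The second follows from the first, because
$|e_n|\le C\alpha^{-1/2}e^{G_n}V_{n-1}|w_{n-1}|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Put $m=n-3\ell$ and
\[
\Pi=\prod_{k=m+1}^n\Lambda_k,\qquad U=\alpha^{-1}\Pi^2|w_m| .
\]
For $m<k\le n$, \eqref{eq:J} gives $|w_k|\le\Pi|w_m|$ and
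$|e_k|\le\alpha^{-1/2}\Pi|w_m|$. Hence every variable to be estimated in the
lemma is bounded by $CU$.

\emph{Rare events are negligible.} Call an event $\mathsf B$ \emph{rare} if
$\PP(\mathsf B\mid\cF_m)\le Ce^{-c\ell^2}$ on $\{R_m\le\ell^2\}$. We claim that
a rare event satisfies
\begin{equation}\label{eq:rare}
\|U\mathbf 1_{\mathsf B}\|_p\le\alpha M_n .
\end{equation}
On $\{R_m>\ell^2\}$ we have $1\le e^{-\ell^2}V_m$. So
$\PP(\mathsf B\mid\cF_m)\le Ce^{-c\ell^2}V_m$ everywhere. Next,
$\Lambda_k^{4p}\le Ce^{(1-\rho)R_k}$, and \eqref{eq:drift} gives
$(1-\rho)\sum_{k=m+1}^nR_k\le R_m+\sum_{k=m+1}^nG_k$. Thus
$\E[\Pi^{4p}\mid\cF_m]\le C^\ell V_m$. By the conditional Cauchy--Schwarz
inequality and Lemma~\ref{lem:V},
\[
\E[U^p\mathbf 1_{\mathsf B}]
\le\alpha^{-p}C^\ell e^{-c\ell^2}\E[V_m|w_m|^p]
\le\alpha^{-p}C^\ell e^{-c\ell^2}M_n^p .
\]
This proves \eqref{eq:rare} for small $\alpha$. It is therefore enough to show
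that each of the following holds outside a rare event:
\begin{gather}
\max_{m\le k\le n}R_k\le C\ell^2,\label{eq:g1}\\
|\alpha b_n^\top a_{n-j}-c_j|+|\alpha a_n^\top Qa_{n-j}-q_j(Q)|
\le C\ell\sqrt\alpha,\label{eq:g2}\\
|a_n^\top v|+|b_n^\top v|\le C\ell|v| .\label{eq:g3}
\end{gather}
Indeed, \eqref{eq:g1} gives $\alpha|a_n|\lesssim\sqrt\alpha$. Together with
\eqref{eq:g2} this yields (i), and \eqref{eq:g3} yields (ii).

\emph{Proof of \eqref{eq:g1}.} By \eqref{eq:drift},
$R_k\le R_m+(1-\rho)^{-1}\max_{m<i\le n}G_i$. The $G_i$ are independent of
$\cF_m$, and $\PP(G_i>\ell^2)\le Ce^{-\ell^2}$. A union bound concludes.

\emph{Proof of \eqref{eq:g2}.} First consider unconditional probabilities. By
polarization, each entry of $b_n^\top a_{n-j}$ or $a_n^\top Qa_{n-j}$ is a
difference of two terms $|h|^2$. Here $h$ is a $C$-Lipschitz vector-valued
function of $(Z_n,Z_{n-j})$ with $\E|h|\le C\alpha^{-1/2}$. With
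$\Delta=|h|-\E|h|$,
\[
|h|^2-\E|h|^2=2\Delta\,\E|h|+\Delta^2-\E\Delta^2 .
\]
By Lemma~\ref{lem:basic}(i), $\E\Delta^2\le C$ and
$\PP(|\Delta|>\ell)\le2e^{-c\ell^2}$. On $\{|\Delta|\le\ell\}$, the right side is
at most $C\ell\alpha^{-1/2}$ in absolute value. The means of
$\alpha b_n^\top a_{n-j}$ and $\alpha a_n^\top Qa_{n-j}$ differ from $c_j$ and
$q_j(Q)$ by at most $\alpha L^2$. So \eqref{eq:g2} fails with probability at most
$Ce^{-c\ell^2}$.

The same bound holds, conditionally on $\cF_m$, for the chain $Z'$ of
\eqref{eq:couple}, because $Z'$ is stationary and independent of $\cF_m$. Also
$\PP(\sqrt\alpha|Z_m'|>\ell^2)\le Ce^{-\ell^2}$. When
$\sqrt\alpha|Z'_m|\le\ell^2$ and \eqref{eq:g1} holds, the quantities in
\eqref{eq:g2} computed from $Z$ and from $Z'$ differ by at most
$C\rho^\ell\ell^4\le\sqrt\alpha$. Hence the failure of \eqref{eq:g2} is rare.

\emph{Proof of \eqref{eq:g3}.} Condition on $\cF_{n-\ell}$, which fixes $v$. On
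$\{R_{n-\ell}\le C\ell^2\}$,
\[
|\E[a_n\mid\cF_{n-\ell}]|\le L+L\rho^\ell(|Z_{n-\ell}|+\E|Z_0|)\le C,
\]
and the same holds for $b_n$. By Lemma~\ref{lem:basic}(i), on this event
\eqref{eq:g3} fails with conditional probability at most $Ce^{-c\ell^2}$. The
complement of this event is rare by \eqref{eq:g1}.
\end{proof}

\section{Temporal-Difference Learning}\label{app:td}

We prove Corollary~\ref{cor:td}. The polynomial $P$ is a concave quadratic with
\[
P(0)=2\kappa>0,\qquad P(1/\kappa)=\frac{1-\gamma^2}{\kappa}>0,\qquad
P(2/\kappa)=-\frac{2\gamma^2(1-\rho^2)}{\kappa}<0 .
\]
This proves the claims about $\mu_\star$.

We have $a_n=X_{n-1}$ and $b_n=X_{n-1}-\gamma X_n$. Thus $c_j=\mu\kappa\rho^j$ and
\[
D(\zeta)=\frac{1-\beta\zeta}{1-\rho\zeta}.
\]
Since $\beta<\rho$, A\ref{A3} holds for a suitable $L$ unless $\beta=-1$. If
$\beta<-1$, Theorem~\ref{th:main}(a) applies.

Suppose now that $|\beta|<1$, which is the case when $\mu\le2/\kappa$. Filtering
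$X$ by $D^{-1}$ gives the autoregression
$Y_n=\beta Y_{n-1}+\sqrt{1-\rho^2}\,\xi_n$. Hence
$\hat b_n=Y_{n-1}-\gamma Y_n$, and
\[
\E[Y_0Y_0^\top]=\tau_0\I,\quad\E[X_0Y_0^\top]=\tau_1\I,\qquad
\tau_0=\frac{1-\rho^2}{1-\beta^2},\quad\tau_1=\frac{1-\rho^2}{1-\rho\beta}.
\]
It follows that $\hat A=(1-\gamma\beta)\tau_1\I$ and $q_j(\I)=\mu\rho^{|j|}$.
Moreover,
\[
\E[\hat b_0\hat b_0^\top]=\tau_0(1-2\gamma\beta+\gamma^2)\I,\qquad
\E[\hat b_j\hat b_0^\top]=\tau_0\beta^{j-1}(\beta-\gamma)(1-\gamma\beta)\I
\quad(j\ge1).
\]
Put $h=1+\gamma\rho\mu$. The identities $1-\gamma\beta=\kappa h$ and
$1-\beta^2-\mu\rho(\beta-\gamma)=h(1-\rho\beta)$ give
\begin{align*}
\cL\I&=\tau_0\Big\{\mu(1-2\gamma\beta+\gamma^2)
-2(1-\gamma\beta)\frac{1-\beta^2-\mu\rho(\beta-\gamma)}{1-\rho\beta}\Big\}\I\\
&=\tau_0\big\{\mu(2\kappa h-1+\gamma^2)-2\kappa h^2\big\}\I
=-\tau_0P(\mu)\I .
\end{align*}
For $\mu\ne\mu_\star$, the matrix $Q=\I/(\tau_0P(\mu))$ therefore solves
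$\cL Q=-\I$. It is positive definite if $\mu<\mu_\star$ and negative definite if
$\mu>\mu_\star$. Parts (b) and (c) of Theorem~\ref{th:main} give the stability
claim in (i) and complete the proof of (ii).

Next, $\hat y_n=\kappa\theta_\star^\top Y_{n-1}$, so
$\E[a_0\hat y_0]=\kappa\tau_1\theta_\star$ and $\hat\theta=\theta_\star/h$. The
filtered residual is white:
\[
\hat\nu_n=\gamma\hat\theta^\top(Y_n-\beta Y_{n-1})
=\gamma\sqrt{1-\rho^2}\;\hat\theta^\top\xi_n .
\]
Hence
\[
\sigma(-\cL^{-1}\I)=\frac{\mu\gamma^2(1-\rho^2)|\hat\theta|^2}{\tau_0P(\mu)}
=\frac{\mu\gamma^2(1-\beta^2)}{P(\mu)}|\hat\theta|^2 ,
\]
and Theorem~\ref{th:lsa} completes the proof of (i).

With independent transitions, $D=1$ and
$\cL\I=\{-2\kappa+\mu(1-2\gamma\rho+\gamma^2)\}\I$. Parts (b) and (c) of
Theorem~\ref{th:main} give (iii). \qed

\end{document}
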